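\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bv}[1]{\mathbf{#1}}
\begin{document}

\title{High-SNR Capacity Bounds for the Symmetric Interactive Gaussian Two-Way Relay Channel using Lists of Lattice Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We consider the symmetric half-duplex Gaussian two-way relay channel without a direct link. The uplink and the downlink are used equally often, their uses may be interleaved, and the terminals may adapt to what they receive. The uplink SNR is $P\to\infty$ and the downlink SNR is $xP$, with $x\ge1$ fixed. Nested lattice codes achieve $\frac12\log(P+\frac12)$ per terminal and uplink use, whatever the value of $x$. We propose an interactive scheme in which the relay forwards a list of $N$ almost equally likely lattice points. For an integer $x=N$ it achieves
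\[
\tfrac12\log\Big(P+1-\frac1{2N}+o(1)\Big).
\]
We then derive an upper bound for all adaptive codes. It shows that this rate is the equal-rate capacity when both terminals see the same downlink noise, and also, for $N=1$, when their noises are independent. For every fixed $x\ge1$, the leading term of the gap to the cut-set bound is determined within $7\%$ for identical noises and within a factor $2$ for independent noises.

\begin{IEEEkeywords}
Compress-and-forward, compute-and-forward, cut-set bound, interaction, lattice codes, list decoding, two-way relay channel.
\end{IEEEkeywords}

\section{Introduction}
In the Two-Way Relay Channel (TWRC), terminals T$_1$ and T$_2$ can reach each other only through a relay. They transmit together over a multiple access channel (MAC), and the relay answers over a broadcast channel (BC). Let $P$ be the SNR of each uplink and $Q\ge P$ that of each downlink. The cut-set bound on each rate is then $\frac12\log(1+P)$.

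Two families of strategies come within a constant of this bound. In partial decode-and-forward, the relay decodes the sum of two lattice codewords \cite{wilson,nam,nazer}. This gives the rate $\frac12\log(P+\frac12)$, about $1/(4P)$ nats below the bound. Any downlink capacity above this rate is left unused.

In compress-and-forward (CF), the relay describes its observation \cite{rankov}. Smirani, Kamoun, Sarkiss, Zaidi and Duhamel \cite{smirani} implemented CF with nested lattices, and added a refinement layer so that a stronger downlink is not wasted. With equal time division, their Theorem~1 gives
\begin{equation}\label{cf}
\tfrac12\log\Big(1+\frac{P}{1+(1+P)/Q}\Big)
\end{equation}
per MAC use. This rate does increase with $Q$, but it overtakes the lattice rate only when $Q$ is of order $P^2$.

This leaves a question which underlies \cite{smirani}: how much is spare downlink capacity worth, and what should the relay describe with it? We study it at high SNR, for $Q=xP$, allowing the MAC and BC phases to alternate.

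Our scheme lies between decoding and compression. The relay stops short of decoding the sum and keeps $N$ candidates. It obtains them by asking the terminals for linear functions of the sum, chosen so that almost equally likely candidates are never separated. Each terminal then extracts from its own signal some of the missing information, which need not cross the uplink. The list costs about $\frac12\log N$ additional nats per dimension on the downlink, and it divides the gap $1/(4P)$ by $N$ (Theorem~\ref{th1}). Thus a downlink advantage of $3$~dB asymptotically halves the gap. We also prove an upper bound for all adaptive codes (Theorem~\ref{th2}). The two results agree up to $o(1/P)$ for every integer $x$ if the downlink noises are identical, and for $x=1$ if they have any nonnegative correlation. The upper bound covers the two-phase protocol of \cite{smirani} with symmetric links and equal time division. The scheme needs more than two phases.

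The scheme uses the linear coding idea of K\"orner and Marton \cite{km} and the computation rate of \cite{pp,lim}, which we obtain by the binning method of \cite{yassaee}. Lattice list decoding was applied to relay channels by Song and Devroye \cite{song}, with exponentially large lists formed at the destinations. Our lists have constant size and are shaped by the relay through feedback. The usefulness of adaptation in two-way networks is studied in \cite{cheng}.

Bounds below the cut-set bound are known for the one-way Gaussian relay channel \cite{wbo,lo} and for computation over an erasure MAC \cite{khisti}. We borrow the use of reverse hypercontractivity from Liu and \"Ozg\"ur \cite{lo}, the use of an auxiliary receiver from Gohari and Nair \cite{gn}, and a regularization step modelled on Tao's information-theoretic regularity lemma \cite{tao}.

Section~\ref{s2} gives the model. Section~\ref{s3} presents the scheme and Section~\ref{s4} the upper bound. Section~\ref{s5} compares them and Section~\ref{s6} concludes.

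\noindent\textbf{Notations:} Vectors are bold, $Y^i=(Y_1,\dots,Y_i)$, and logarithms are natural. We write $D(A|B\,\|\,\nu)$ for the divergence of the conditional law of $A$ given $B$ from $\nu$, averaged over $B$. The symbols $o$ and $O$ refer to $P\to\infty$. A quantity is \emph{negligible} if it is $O(P^{-k})$ for every $k$.

\section{System Model}\label{s2}
We make the following assumptions.
\begin{enumerate}[label={a.\arabic*}]
\item There is no direct link. The messages $W_1,W_2$ are independent and uniform on $\lceil e^{nR}\rceil$ values. We put $W=(W_1,W_2)$.
\item A code has $n$ MAC uses and $n$ BC uses. Their order is fixed by the code and starts with a MAC use.
\item In a MAC use the relay receives $Y=S+Z$, where $S=X_1+X_2$ and $Z\sim\mathcal N(0,1)$.
\item In a BC use T$_j$ receives $Y_j=X_R+Z_j$, where $Z_1,Z_2$ are jointly Gaussian, each $\mathcal N(0,1)$, with correlation $r\in[0,1]$. Noises are independent across uses and independent of $W$.
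\item Each input of T$_j$ is a function of $W_j$ and of its past observations. Each input of the relay is a function of its past observations.
\item $\E\|\bv X_j\|^2\le nP$ and $\E\|\bv X_R\|^2\le nQ$.
\end{enumerate}
The capacity $C(P,Q)$ is the supremum of the rates $R$ at which each terminal can recover the other message with vanishing error probability. Rates are per MAC use, and should be halved to obtain rates per channel use.

\subsection*{Standard Tools:}
\begin{enumerate}[label={F\arabic*}]
\item \emph{Linear hashing} \cite{csiszar,bbcm}. Let $(A_k,B_k)_{k\le m}$ be i.i.d., with $A_k$ in a finite vector space over $\F_q$. Let $L$ be a uniformly random linear map of $A^m$, with output rate $\rho$ nats per index. As $m\to\infty$, if $\rho>H(A|B)$, then $A^m$ can be recovered from $(LA^m,B^m,L)$ with vanishing error. If $\rho<H(A|B)$, then $LA^m$ becomes uniform and independent of $(B^m,L)$ in total variation.
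\item \emph{I-MMSE bounds} \cite{gsv}. If $\bv G\sim\mathcal N(0,s\bv I)$ is independent of $(\bv A,B)$, then
\[
\frac{\mathrm{mmse}(\bv A|\bv A+\bv G,B)}{2s}\le I(\bv A;\bv A+\bv G|B)\le\frac{\mathrm{mmse}(\bv A|B)}{2s},
\]
where mmse is the minimum total mean squared error.
\item \emph{Reverse hypercontractivity} \cite{borell}, with correlation $1/\sqrt2$ and exponents $0$ and $-1$. If $\bv G,\bv G'$ are i.i.d.\ $\mathcal N(0,s\bv I)$, $\Phi>0$ and $\varphi(\bv z)=\E\Phi(\bv z+\bv G')$, then
\[
-\log\E[1/\varphi(\bv G)]\ge\E\log\Phi(\bv G+\bv G').
\]
\item \emph{Poisson summation.} Uniformly in $\mu\in\mathbb R$, $s\ge\frac12$, $|\theta|\le\frac12$ and $0<\eta\le1$,
\[
\frac{\eta}{\sqrt{2\pi s}}\Big|\sum_{k\in\mathbb Z}e^{-(\eta k-\mu)^2/2s}e^{2\pi ik\theta}\Big|=e^{-2\pi^2s\theta^2/\eta^2}+O(e^{-1/\eta^2}).
\]
\end{enumerate}

\section{Achievable Rate for TWRC}\label{s3}
Let $g$ be the function on $[1,\infty)$ which equals $1/N$ at each integer $N$ and is linear in $\log x$ between consecutive integers.

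\begin{theorem}\label{th1}
Under assumptions a.1 to a.6, for every fixed $x\ge1$ and $r\in[0,1]$,
\[
C(P,xP)\ \ge\ \tfrac12\log(1+P)-\frac{g(x)+o(1)}{4P}.
\]
\end{theorem}

Section~\ref{s3a} shows how the relay can learn linear functions of the sum. Section~\ref{s3b} specifies which functions it asks for, and Section~\ref{s3c} shows that they produce the desired list. The rates are computed in Sections~\ref{s3d} and~\ref{s3e}. We use public randomness, and remove it at the end.

\subsection{Lattice Based Computation}\label{s3a}
Let $\eta=1/\log P$, and let $q$ be a prime between $\sqrt P\eta^{-2}$ and $2\sqrt P\eta^{-2}$. For a real $s$, or coordinatewise for a vector, put
\[
\bar s=\lfloor s/\eta\rfloor\bmod q,\qquad u(s)=s/\eta-\lfloor s/\eta\rfloor .
\]
Let $X_1,X_2$ be independent $\mathcal N(0,P)$ variables, $U_j=u(X_j)$ and $U=u(S)$. Then
\begin{equation}\label{carry}
\bar S=\bar X_1+\bar X_2+\lfloor U_1+U_2\rfloor .
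\end{equation}
The variables $U_1,U_2$ will be public. They determine $U$ and the last term of \eqref{carry}.

Given $Y$, the sum $S$ is $\mathcal N(\sigma^2Y,\sigma^2)$ with $\sigma^2=2P/(1+2P)$. By F4, the density of $U_j$ and the density of $U$ given $Y$ differ negligibly from $1$. Since $\eta q\ge\sqrt P\log P$, reduction modulo $q$ loses a negligible entropy. Hence, up to negligible terms,
\begin{equation}\label{ent}
\begin{gathered}
H_X:=H(\bar X_1|U_1)=\tfrac12\log\frac{2\pi eP}{\eta^2},\qquad
H_S:=H(S|Y,U)=\tfrac12\log\frac{2\pi e\sigma^2}{\eta^2},\\
R_0:=H_X-H_S=\tfrac12\log(P+\tfrac12).
\end{gathered}
\end{equation}

To \emph{embed} a vector $z_j$ over $\F_q$ of rate below $H_X$, terminal T$_j$ uses a public random linear map $L$, a public uniform dither $\omega_j$ and the public sequence $\bv U_j$. It draws $\bv X_j$ from the i.i.d.\ Gaussian law conditioned on
\[
u(\bv X_j)=\bv U_j,\qquad L\bar{\bv X}_j=z_j+\omega_j .
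\]
By F1, up to a vanishing total variation error, $\bv X_1,\bv X_2$ are independent i.i.d.\ Gaussian sequences, independent of $L$, $z_1$, $z_2$ and the past.

\begin{lemma}\label{l1}
If T$_1$ and T$_2$ hold arbitrary vectors $z_1,z_2$ over $\F_q$ of a common rate below $R_0$, the relay can recover $z_1+z_2$ with vanishing error.
\end{lemma}
\begin{IEEEproof}
The terminals embed $(z_j,0)$ with the same $L$, the zero part having rate just above $H_S$. By \eqref{carry}, the relay knows the corresponding part of $L\bar{\bv S}$. It recovers $\bar{\bv S}$ by F1, and then $z_1+z_2$.
\end{IEEEproof}

Sending the messages in this way and broadcasting their sum achieves $R_0$. This proves the theorem for $x=1$, and we regard it as the scheme with list size $1$.

\subsection{Selection of the List}\label{s3b}
Fix an integer $N\ge2$ and $0<\epsilon<\frac14$, and put
\[
d=\lfloor P^{1-\epsilon}\rfloor,\qquad K=N\lfloor P^{1/2-\epsilon}\rfloor,\qquad w=\sqrt d\log P .
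\]
These values are chosen so that
\begin{equation}\label{scales}
d=o(P),\qquad Kw=o(d),\qquad \log K/\log q\to1-2\epsilon .
\end{equation}

Consider one block of $d$ MAC uses with i.i.d.\ Gaussian inputs. Given $(\bv Y,\bv U)$, the sum $\bv S$ has a discrete Gaussian law $p$ on $\eta(\mathbb Z^d+\bv U)$. With $\xi(\bv s)=\bv s-\sigma^2\bv Y$, F4 gives, up to a negligible term,
\begin{equation}\label{ell}
\ell(\bv s):=-\log p(\bv s)=dH_S+\tfrac12\big(\|\xi(\bv s)\|^2/\sigma^2-d\big).
\end{equation}
Order the points by increasing $\ell$, breaking ties by a fixed rule. The \emph{candidates} are the points with $\ell(\bv s)\le dH_S+w$. They satisfy $\|\xi(\bv s)\|^2\le2d$, so distinct candidates have distinct residues $\bar{\bv s}$.

A \emph{query} is a linear form on $\F_q^d$, and its answer is its value at $\bar{\bv S}$. A \emph{survivor} is a candidate that agrees with all the answers received so far. The relay proceeds as follows.

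\subsubsection{Random queries}
It learns $A\bar{\bv S}$, where $A$ is a public uniform matrix with $k_0=\lfloor(dH_S-w)/\log q\rfloor$ rows.

\subsubsection{Adaptive queries}
It repeats the following step $t_1=\lceil7w/\log q\rceil$ times. It splits the first $K$ survivors into consecutive groups of $N$. If there are fewer than $K$, the last group may be incomplete. It then scans a fresh public sequence of uniform linear forms, and asks for the first one that is constant on each group. This query is uniform among the forms with that property. Each group therefore survives or disappears as a whole.

\subsubsection{Acceptance}
The relay accepts the list of the first $N$ survivors $\bv s_1,\dots,\bv s_N$ if they exist and satisfy these conditions:
\begin{enumerate}[label={c.\arabic*}]
\item Its posterior probability that $\bv S$ is outside the list is at most $P^{-2}$.
\item For $i\ne j$, $|\ell(\bv s_i)-\ell(\bv s_j)|\le\eta$ and $\big|\|\bv s_i-\bv s_j\|^2-2d\big|\le3\eta d$.
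\item The residues $\bar{\bv s}_i$ are affinely independent over $\F_q$, and $\|\bv s_i\|_\infty\le\eta q/4$.
\end{enumerate}
Otherwise it asks for the whole of $\bar{\bv S}$.

The relay's \emph{description} $\mathcal L$ of the block contains the decision. After a rejection it also contains $\bar{\bv S}$. After an acceptance it contains the residues of the list and their posterior probabilities, normalized to sum to one and rounded to multiples of $1/P$.

\subsection{Probability of Acceptance}\label{s3c}
\begin{lemma}\label{l2}
With probability $1-o(1)$, the survivors of the random queries have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Any $K+2$ or fewer of the vectors $\bar{\bv s}-\bar{\bv S}$, $\bv s\ne\bv S$, are linearly independent.
\item Distinct survivors satisfy $|\langle\xi(\bv s),\xi(\bv s')\rangle|\le\eta d$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
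Since $\xi(\bv S)\sim\mathcal N(0,\sigma^2\bv I)$, we have
\begin{equation}\label{typ}
|\ell(\bv S)-dH_S|\le w/2
\end{equation}
outside an event of negligible probability. In particular we may assume that $\bv S$ is a candidate. Condition on $(\bv Y,\bv U)$. Every candidate satisfies
\begin{equation}\label{thin}
q^{-k_0}\le e^{3w}p(\bv s).
\end{equation}

If (i) fails, take a minimal dependent family $\bv s_1,\dots,\bv s_j$, and put $\bv s_0=\bv S$. There is a relation $\sum_{i=0}^jc_i\bar{\bv s}_i=0$ with $\sum c_i=0$. At least three coefficients are nonzero, because the residues are distinct.

Suppose that $\bv s_0,\dots,\bv s_j$ are drawn independently from $p$. Let $\hat p$ be the Fourier transform on $\F_q$ of the law of one coordinate of $\bar{\bv s}_0$. By Fourier inversion, H\"older's inequality and F4, a given relation holds in this coordinate with probability at most
\[
\frac1q\sum_{k\in\F_q}|\hat p(k)|^3=\frac{(1+o(1))\eta}{\sqrt{6\pi}\,\sigma}=e^{-H_S}\sqrt{e/3+o(1)} .
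\]
A minimal dependent family has rank $j-1$, so it survives with probability $q^{-k_0(j-1)}$. Using \eqref{thin} and $q^{k_0}\le e^{dH_S}$, the expected number of surviving families is at most
\[
\sum_{j\le K+2}q^{j+1}e^{3wj}\,(e/3+o(1))^{d/2}.
\]
This tends to zero, since $e<3$ and $Kw=o(d)$.

For (ii), F4 gives $\sum_{\bv s}p(\bv s)e^{\langle\bv h,\xi(\bv s)\rangle}\le2e^{\|\bv h\|^2/2}$ for all $\bv h$. Thus, for a fixed candidate $\bv s'$, the points violating (ii) have mass at most $4e^{-\eta^2d/4}$. By \eqref{thin}, the expected number of violating pairs on the event (i) is $O(e^{6w-\eta^2d/4})=o(1)$.
\end{IEEEproof}

\begin{lemma}\label{l3}
With probability at least $1-2\epsilon-o(1)$, the list is accepted and contains $\bv S$.
\end{lemma}
\begin{IEEEproof}
Put $\ell^*=\ell(\bv S)$ and assume \eqref{typ}.

\emph{Neighbours of $\bv S$ in the order.} Under $p$, the quantity $\ell$ is a sum of $d$ independent terms, with variances $\frac12+o(1)$ and bounded centered third moments. By the Berry--Esseen theorem, each unit interval of values of $\ell$ has mass $O(d^{-1/2})$. So $O(e^{\ell^*}/\sqrt d)$ points precede $\bv S$.

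Cut $[dH_S-w,dH_S+w]$ into $O(w/\eta)$ intervals of length at most $\eta$. Let $\mathcal B^+$ and $\mathcal B^-$ be the points that respectively precede and follow $\bv S$ within its interval. In any one interval, the choices of $\bv S$ for which one of these sets has mass below $\eta^2/w$ have total mass at most $2(\eta^2/w+\max p)$. Also $\max p\le\eta^d$. Hence, with probability $1-O(\eta)$, both sets have mass at least $\eta^2/w$, and then
\[
|\mathcal B^\pm|\ge\tfrac12\eta^3e^{\ell^*}/\sqrt d .
\]

\emph{The decisive step.} Put $\mu_t=e^{\ell^*}q^{-k_0-t}/\sqrt d$, and define $\tau$ by $1\le\mu_\tau<q$. Then $\mu_0\ge e^{w/3}$ and $\tau\le3w/\log q$. By \eqref{ell}, up to a constant and a negligible term, $\ell^*$ is half a $\chi^2_d$ variable. Its density is unimodal with maximum $O(d^{-1/2})$, so it is asymptotically uniform modulo $\log q$. By \eqref{scales}, the event
\begin{equation}\label{good}
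\eta^{-4}\le\mu_\tau\le\eta K
\end{equation}
has probability $1-2\epsilon-o(1)$.

Let $b_t^\pm$ be the number of survivors in $\mathcal B^\pm$ after $t$ adaptive queries, and $a_t$ the number of survivors preceding $\bv S$. Two points survive the random queries independently unless their residues lie on a line through $\bar{\bv S}$. So $\mathrm{Var}(b_0^\pm)\le q\,\E b_0^\pm$, given $(\bv Y,\bv U,\bv S)$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$,
\[
b_0^\pm\ge\eta^3\mu_0/4,\qquad a_0\le\eta^{-1/2}\mu_0 .
\]
Condition on $(\bv Y,\bv U,\bv S,A)$ satisfying these bounds, \eqref{good} and Lemma~\ref{l2}.

Let $\kappa$ be the first $t$ at which $\bv S$ is among the first $K$ survivors. For $t<\kappa$, Lemma~\ref{l2}(i) shows that each survivor other than $\bv S$ passes the next query with probability $1/q$. It also shows that these events are pairwise independent, except within a group. So $q^tb_t^\pm$ and $q^ta_t$, stopped at $\kappa$, are martingales, and the conditional variance of $b_{t+1}^\pm$ is at most $Nb_t^\pm/q$. The stopped martingale $q^tb_t^\pm$ thus has variance at most $2Nq^\tau b_0^\pm$ at time $\tau$. By Kolmogorov's inequality and \eqref{good}, with probability $1-O(\eta)$,
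\[
b_t^\pm\ge\eta^3\mu_t/8\qquad\text{for all }t\le\min(\tau,\kappa).
\]
For $t<\tau$ the right side exceeds $K$, which forces $\kappa\ge\tau$. For $t=\tau$ it exceeds $N$. By Markov's inequality, $a_\tau<K$ except with further probability $\eta^{1/2}$. So at time $\tau$ the point $\bv S$ enters a complete group, all of whose members lie in its interval.

\emph{Later steps.} This group passes every later query. The survivors before it form complete groups, which stay or leave as a whole, so it remains a group. By Lemma~\ref{l2}(i), every survivor outside it passes each query with probability $1/q$. By \eqref{thin}, the random queries leave at most $e^{3w}$ false survivors on average, while $q^{t_1-\tau}\ge e^{4w}$. Hence, except with probability $o(1)$, only this group remains.

The final posterior mass of the non-candidates has negligible expectation, so c.1 fails with probability $o(1)$. Condition c.2 follows from \eqref{ell}, \eqref{typ} and Lemma~\ref{l2}(ii). Condition c.3 follows from Lemma~\ref{l2}(i), c.2 and the Gaussian tail of $\bv S$.
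\end{IEEEproof}

\subsection{Rate Analysis}\label{s3d}
Let $\mathcal R$ consist of $\bv Y$, $\bv U$, the public randomness of the queries, and all the answers. Put
\[
H_T=H(\bar{\bv S}|\bv X_1,\bv U,A,\mathcal L),\qquad \gamma=H(\bv S|\mathcal R)-H_T .
\]
Thus $\gamma$ is the amount by which a terminal that receives $\mathcal L$ is less uncertain than the relay. By symmetry, it is the same for both terminals.

\begin{lemma}\label{l4}
We have
\begin{align}
\gamma&\ge\Big[(1-2\epsilon)\Big(1-\frac1N\Big)-o(1)\Big]\frac d{4P},\label{gain}\\
H(\mathcal L|\bar{\bv S},A)&\le\frac d2\log N+o(d).\label{cost}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal E$ be the event of Lemma~\ref{l3}, and let $\bv p$ be the vector of normalized posterior probabilities of the list. Then $H(\bv S|\mathcal R)\ge\E[1_{\mathcal E}H(\bv p)]$. A list that misses $\bv S$ is accepted with probability at most $P^{-2}$. After a rejection, $\mathcal L$ determines $\bar{\bv S}$. Therefore
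\[
H_T\le\Pr(\mathcal E)\,H(\bv S|\bv X_1,\bv U,\mathcal L,\mathcal E)+o(d/P).
\]

Condition on $\mathcal E$ and on a value of $(\bv U,\mathcal L)$. By c.3 the points $\bv s_i$ are then known. Their conditional probabilities differ from $\bv p$ by at most $1/P$, and equal $1/N+o(1)$ by c.2. So the entropy of $\bv S$ is $H(\bv p)+O(1/P)$, and its total variance is $(1-1/N+o(1))d$.

Now $2\bv X_1=\bv S+(\bv X_1-\bv X_2)$. The last term is $\mathcal N(0,2P\bv I)$ and independent of $(\bv S,\mathcal R)$. Since $d=o(P)$, the $N$ conditional densities of $2\bv X_1$ have a common part of mass $1-o(1)$. The mmse of $\bv S$ given $\bv X_1$ is thus at least $1-o(1)$ times its variance. By F2, $\bv X_1$ reduces the entropy of $\bv S$ by at least $(1-1/N-o(1))d/(4P)$. With Lemma~\ref{l3}, this proves \eqref{gain}.

For \eqref{cost}, it suffices to describe, on $\mathcal E$, the differences $\Delta_2,\dots,\Delta_N\in\eta\mathbb Z^d$ between the other list members and $\bv S$. All the other contributions are $O(\log P)$. With $\Delta_1=0$, condition c.2 gives
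\[
\mathcal Q(\Delta):=\frac1N\sum_{i<j}\|\Delta_i-\Delta_j\|^2\le(N-1+o(1))d .
\]
In each coordinate, $\mathcal Q$ is a positive quadratic form in $N-1$ variables with determinant $1/N$. By a Riemann sum, the number of such tuples is at most
\[
e^{(N-1+o(1))d/2}\sum_\Delta e^{-\mathcal Q(\Delta)/2}=\exp\Big\{(N-1)dH_S+\frac d2\log N+o(d)\Big\}.
\]
By c.3 we need only count tuples whose residues are linearly independent. Each of them lies in the kernel of $A$ with probability $q^{-k_0(N-1)}=e^{-(N-1)dH_S+o(d)}$. Jensen's inequality now gives \eqref{cost}.
\end{IEEEproof}

\subsection{Achievable Rate}\label{s3e}
We run the procedure on $m$ blocks in parallel. We let $m\to\infty$ for fixed $P$, and omit the arbitrarily small rate margins required by F1. All costs are per block.

\subsubsection{Encoding}
Each terminal embeds its message, of $dH_X$ nats per block, and transmits the resulting $md$ symbols.

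\subsubsection{Queries}
The relay broadcasts the indices of its adaptive queries and, at the end, its decisions. Each index has mean at most $q^K$, hence entropy at most $K\log q+1$. The total downlink cost is $O(Kw)=o(d)$.

To answer a round of queries, each terminal applies them to its own $\bar{\bv X}_j$. It then applies a common linear hash across the $m$ blocks. The relay obtains the sum of the two hashes by Lemma~\ref{l1}, and the answers by \eqref{carry} and F1. The hash rate is the entropy of the answers given $\bv Y$, $\bv U$, the query randomness and the earlier answers. By the chain rule, these rates add up to $dH_S-H(\bv S|\mathcal R)$.

\subsubsection{Decoding}
The relay broadcasts a hash of the descriptions, at rate $H(\mathcal L|\bv X_1,\bv U,A)$. By F1 and symmetry, both terminals recover them. The relay then obtains, by Lemma~\ref{l1}, a linear hash of the sums $\bar{\bv S}$ at rate $H_T$, and broadcasts it. Each terminal recovers $\bar{\bv S}$, then the residues sent by the other terminal, and then the other message.

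The number of MAC uses per block is
\[
d+\frac{dH_S-\gamma}{R_0}=\frac{dH_X-\gamma}{R_0}.
\]
Since $R_0/H_X\to1$, \eqref{ent} and \eqref{gain} show that the rate is
\begin{equation}\label{rate}
R=\frac{R_0\,dH_X}{dH_X-\gamma}\ge\tfrac12\log(P+\tfrac12)+\frac{(1-2\epsilon)(1-1/N)-o(1)}{4P}.
\end{equation}
By the chain rule and \eqref{cost}, the downlink carries
\[
H(\mathcal L,\bar{\bv S}|\bv X_1,\bv U,A)+o(d)\le dH_X+\frac d2\log N+o(d)
\]
nats per block. This is at most $R+\frac12\log N+o(1)$ per MAC use. All these data are common to both terminals, so they can be sent at any rate below $\frac12\log(1+Q)$, whatever $r$ is.

Given $x>1$, choose $1<x'<x$ and write $\log x'=f\log N+(1-f)\log(N+1)$ with $0\le f\le1$. Use list sizes $N$ and $N+1$ during fractions $f$ and $1-f$ of the MAC uses. The downlink load is at most $\frac12\log(x'P)+o(1)$ per MAC use, so the BC uses suffice for large $P$. Apply \eqref{rate}, and then let $\epsilon\to0$ and $x'\to x$. This gives the rate in Theorem~\ref{th1}.

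Finally, add an arbitrarily small fraction of idle uses, and let a terminal fall silent if it is about to exceed the energy $nP$. By the law of large numbers this happens with vanishing probability. The relay uses codewords of power at most $Q$. Now a.6 holds for every realization, so we can fix all the coding randomness at a value with small error probability. This proves Theorem~\ref{th1}.

\section{Upper Bound for TWRC}\label{s4}
\begin{theorem}\label{th2}
Under assumptions a.1 to a.6, for every fixed $x\ge1$ and $r\in[0,1]$,
\[
C(P,xP)\ \le\ \tfrac12\log(1+P)-\frac{1-o(1)}{4x_rP},\qquad x_r=1+\frac{2(x-1)}{1+r}.
\]
\end{theorem}

The idea is that a limited downlink leaves part of the relay's noise unknown to the terminals. We shift an auxiliary observation of $\bv X_1$ by this part, and do the same for $\bv X_2$. To an observer of the downlink, the shift looks like independent noise. Given the relay's observation, however, it reduces the distance from a Gaussian law, and this reduction must be paid for in rate.

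Fix a code. Let $M_i$ collect the BC outputs at both terminals after MAC use $i$ and before the next one. Put $O_i=(Y_i,M_i)$. In this section $Y_i$ is the relay's $i$th observation, while $\bv Y_1,\bv Y_2$ are the terminals' output sequences. Note that $(W_j,M^{i-1})$ determines $X_{ji}$. Also, given $Y^i$, the variable $M_i$ is independent of $W$ and of all earlier variables. Define
\[
\varepsilon=\tfrac12\log(1+P)-\tfrac1n\min\{I(W_2;\bv Y_1|W_1),\,I(W_1;\bv Y_2|W_2)\},\qquad
\delta=\tfrac1nI(\bv Z;\bv M|W).
\]
By Fano's inequality, it suffices to prove $P\varepsilon\ge1/(4x_r)-o(1)$ uniformly over $n$ and the code. We may assume $\varepsilon\le1/P$. All estimates below are uniform in this sense.

\subsection{An Auxiliary Receiver}
Put $\Gamma_j=\sum_iD(Y_i-X_{ji}|O^{i-1},W_j\,\|\,\mathcal N(0,1+P))$. By the chain rule and a.6, $I(W_2;\bv O|W_1)\le\frac n2\log(1+P)-\Gamma_1$. Hence
\begin{equation}\label{slack}
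\Gamma_1+I(W_2;\bv Y|\bv M,W_1)\le n\varepsilon,
\end{equation}
and likewise with the terminals exchanged.

For $\lambda>0$, take an independent $\bv G_\lambda\sim\mathcal N(0,\lambda(1+P)\bv I)$ and put
\[
\tilde{\bv X}_\lambda=\bv X_1+\bv G_\lambda,\qquad \bv B_\lambda=\tilde{\bv X}_\lambda+\lambda\bv Y .
\]
Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law obtained when the terminals send independent i.i.d.\ $\mathcal N(0,P)$ symbols and the relay is unchanged. Write $\phi$ for the single-letter densities under $\mathbb Q$. A covariance calculation gives two facts under $\mathbb Q$:
\begin{itemize}
\item $X_{1i}-B_i-Y_i$ is a Markov chain;
\item given $\bv O$, $\tilde{\bv X}_\lambda$ is $\mathcal N(a\bv Y,v_\lambda\bv I)$, where $a=P/(1+2P)$ and $v_\lambda=(a+\lambda)(1+P)$.
\end{itemize}
Define
\[
\mathsf D_1(\lambda)=D(\mathbb P_{\bv B_\lambda,\bv O}\|\mathbb Q_{\bv B_\lambda,\bv O}),\qquad
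\mathsf K_1(\lambda)=\sum_iD(B_i|B^{i-1},M^{i-1}\,\|\,\mathbb Q_{B_i}).
\]
Define $\mathsf D_2,\mathsf K_2$ in the same way from $\bv X_2$.

\begin{lemma}\label{l5}
For fixed $\lambda$ and large $P$,
\begin{align}
\mathsf D_1(\lambda)+I(W_1;\bv Y|\bv M,\bv B_\lambda)&\le\Gamma_1+\mathsf K_1(\lambda),\label{b1}\\
\mathsf K_1(\lambda)&\le\Gamma_1+\Gamma_2+\frac n{2\lambda P}.\label{b2}
\end{align}
\end{lemma}
\begin{IEEEproof}
By the Markov property under $\mathbb Q$,
\[
\Sigma:=\sum_i\E\log\frac{\phi(B_i,Y_i|X_{1i})}{\phi(B_i,Y_i)}=\sum_i\E\log\frac{\phi(B_i|X_{1i})}{\phi(B_i)},
\]
where the expectations are under $\mathbb P$. The chain rule gives $I(W_1;\bv B,\bv O)=\Gamma_1+\Sigma-\mathsf D_1$. It also gives
\[
I(W_1;\bv B,\bv M)\ge\sum_iI(W_1;B_i|B^{i-1},M^{i-1})\ge\Sigma-\mathsf K_1 .
\]
Subtracting proves \eqref{b1}.

Let $\mathcal F_i=(B^{i-1},O^{i-1})$. Given $\mathcal F_i$, the variable $B_i$ has the law of
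\[
(1+\lambda)(X_{1i}+\zeta_1)+\lambda(X_{2i}+\zeta_2)+\zeta_3,
\]
where the $\zeta$'s are independent centered Gaussians of variances $1$, $1$ and $\lambda(1+P)-(1+\lambda)^2$. Use data processing, the chain rule, and the fact that conditioning increases divergence. With $\nu=\mathcal N(0,1+P)$, we obtain
\begin{align*}
\mathsf K_1&\le\sum_iD(X_{1i}+\zeta_1|\mathcal F_i,W_2\,\|\,\nu)+\sum_iD(X_{2i}+\zeta_2|\mathcal F_i,W_1\,\|\,\nu)\\
&=\Gamma_2+\sum_iI(Y_i;B^{i-1}|O^{i-1},W_2)+\Gamma_1 .
\end{align*}
Expanding both sides of $I(W_1;\bv O|W_2)\le I(W_1;\bv B,\bv O|W_2)$ shows that the middle sum is at most $\sum_iI(W_1;B_i|Y_i,\mathcal F_i,W_2)$. Since $B_i=(1+\lambda)Y_i-X_{2i}-Z_i+G_{\lambda,i}$, each term is at most $1/(2\lambda P)$ by F2.
\end{IEEEproof}

\subsection{The Undescribed Part of the Noise}
\begin{lemma}\label{l6}
There is a variable $T$, containing $\bv M$ and generated from $\bv O$ with independent randomness, for which $\bv E=\bv Y-\E[\bv Y|T]$ satisfies
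\begin{gather}
I(W;\bv Y|T)=O(nP^{-3/4}),\label{r1}\\
\E\big\|\E[\bv E|T,\Xi]\big\|^2\le\sqrt P\,I(\bv Y;\Xi|T)+n/P\quad\text{for every variable }\Xi,\label{r2}\\
ne^{-2\delta}-o(n)\le\E\|\bv E\|^2\le n+o(n),\qquad \E\langle\bv E,\bv Z\rangle=\E\|\bv E\|^2+o(n).\label{r3}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $\bv V$ be $\bv Y$ plus independent $\mathcal N(0,P^{1/4}\bv I)$ noise. Consider all $T=(\bv M,\bv V,T')$ with $T'$ generated from $(\bv O,\bv V)$. Choose one within $n/P$ of the infimum of
\[
\mathrm{mmse}(\bv Y|T)+\sqrt P\,I(\bv Y;T|\bv M,\bv V).
\]
Comparison with a constant $T'$ gives $I(\bv Y;T|\bv M,\bv V)=O(nP^{-1/4})$. Given $\Xi$, draw $\Xi'$ from the conditional law of $\Xi$ given $(\bv Y,T)$. Comparison with $(T,\Xi')$ gives \eqref{r2}.

For \eqref{r1}, take $\bv B=\bv B_\lambda$ with $\lambda=1$. By data processing and the chain rule,
\begin{align*}
I(W;\bv Y|T)&\le I(W;\bv Y|\bv M,\bv V)\\
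&\le I(\bv B;\bv Y|\bv M,\bv V)+I(W_1;\bv Y|\bv M,\bv B)+I(W_2;\bv Y|\bv M,W_1).
\end{align*}
The last two terms are $O(n/P)$ by \eqref{slack} and Lemma~\ref{l5}. The first is at most
\[
D\big(\bv B|\bv O,\bv V\,\|\,\mathcal N((1+a)\bv V,v_1\bv I)\big)\le\mathsf D_1(1)+\frac{(1+a)^2nP^{1/4}}{2v_1}=O(nP^{-3/4}).
\]

By \eqref{r1} and \eqref{r2}, $\E\|\E[\bv E|T,W]\|^2=o(n)$. The pair $(T,W)$ determines $\bv S$, so
\[
\E\|\bv E\|^2=\mathrm{mmse}(\bv Y|T,W)+o(n)\le n+o(n).
\]
It also determines $\bv Z-\bv E=\E[\bv Y|T]-\bv S$. By the Cauchy--Schwarz inequality, $\E\langle\bv E,\bv Z-\bv E\rangle=o(n)$. Finally, F2 gives $I(\bv Y;\bv V|\bv M,W)\le nP^{-1/4}$, and hence
\[
h(\bv Y|T)\ge h(\bv Y|\bv M,\bv V,W)-o(n)\ge h(\bv Z|\bv M,W)-o(n)=h(\bv Z)-n\delta-o(n).
\]
The Gaussian maximum entropy bound gives the lower bound in \eqref{r3}.
\end{IEEEproof}

\subsection{Shifting the Auxiliary Observation}
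Fix $\lambda_0>0$ and an integer $J\ge2$, and put $\beta=\lambda_0/J$. Implied constants may now depend on $\lambda_0$ and $J$. All auxiliary Gaussian noises are independent of $(W,\bv O,T)$.

\begin{lemma}\label{l7}
For $\lambda_0\le\lambda\le2\lambda_0$ and $j=1,2$,
\[
\mathsf K_j(\lambda+\beta)\le\mathsf D_j(\lambda)+\frac{\E\langle\bv E,\bv X_j-a\bv Y\rangle+\frac14\E\|\bv E\|^2}{2v_\lambda}+o(n/P).
\]
\end{lemma}
\begin{IEEEproof}
Take $j=1$. Let $\mathsf D'$ be the divergence of the law of $(\tilde{\bv X}_\lambda+\bv E/2,\bv O)$ from $\mathbb Q_{\tilde{\bv X}_\lambda,\bv O}$. Given $\bv O$, the vectors $\bv E$ and $\tilde{\bv X}_\lambda$ are independent, so the shift does not decrease the conditional entropy. Expanding the Gaussian reference density gives
\begin{equation}\label{shift}
\mathsf D'\le\mathsf D_1(\lambda)+\frac{\E\langle\bv E,\bv X_1-a\bv Y\rangle+\frac14\E\|\bv E\|^2}{2v_\lambda}.
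\end{equation}

It remains to bound $\mathsf D'$ from below. Put $s=\beta(1+P)$. With i.i.d.\ $\bv G,\bv G'\sim\mathcal N(0,s\bv I)$, realize
\[
\tilde{\bv X}_\lambda=\tilde{\bv X}_{\lambda-\beta}+\bv G,\qquad
\bv A=\tilde{\bv X}_{\lambda-\beta}+(\lambda+\beta)\bv Y,\qquad
\bv B_{\lambda+\beta}=\bv A+\bv G+\bv G' .
\]
Using the true conditional densities $f_i$ of $\bv B_{\lambda+\beta}$, define
\[
F(\bv b,\bv m)=\prod_i\frac{f_i(b_i|b^{i-1},m^{i-1})}{\phi(b_i)},\qquad
\bar F(\bv b,\bv m)=\E F(\bv b+\bv G',\bv m).
\]
Under $\mathbb Q$, $B_i$ is independent of $(B^{i-1},M^{i-1})$. So $F$ has mean $1$, and $\E_{\mathbb Q}\bar F(\bv A+\bv G,\bv M)=1$. Note that $\bv A+\bv G=\tilde{\bv X}_\lambda+(\lambda+\beta)\bv Y$. The variational formula for divergence therefore gives
\[
\mathsf D'\ge\E\log\bar F(\bv A+\bv G+\bv E/2,\bv M).
\]
Put $\Theta=D(\bv G+\bv E/2|\bv A,\bv M\,\|\,\mathcal N(0,s\bv I))$. Conditionally on $(\bv A,\bv M)$, apply the variational formula to $-\log\bar F$, and then F3. This gives
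\[
\mathsf D'\ge-\E\log\E_{\bv G}\big[1/\bar F(\bv A+\bv G,\bv M)\big]-\Theta
\ge\E\log F(\bv B_{\lambda+\beta},\bv M)-\Theta=\mathsf K_1(\lambda+\beta)-\Theta .
\]

To bound $\Theta$, condition also on $(T,W)$, and put $\Xi=(W,\bv A,\bv G+\bv E/2)$. By F2,
\[
\Theta\le\frac{\E\|\bv E\|^2}{8s}-I(\bv E;\bv G+\bv E/2|T,W,\bv A)\le\frac{\E\|\E[\bv E|T,\Xi]\|^2}{8s}.
\]
Given $(T,W)$, the vectors $\bv A$ and $\bv G+\bv E/2$ are observations of $(\lambda+\beta)\bv Z$ and $\bv E/2$ in independent noises with variances of order $P$. By F2 they carry $O(n/P)$ nats about $\bv Y$. With \eqref{r1}, we get $I(\bv Y;\Xi|T)=O(nP^{-3/4})$. Then \eqref{r2} gives $\Theta=O(nP^{-5/4})$, and the lemma follows from \eqref{shift}.
\end{IEEEproof}

\subsection{Rate Analysis}
Put $\mathsf D=\mathsf D_1+\mathsf D_2$. We have $\bv S-2a\bv Y=-\bv Z+\bv Y/(1+2P)$ and $\E\langle\bv E,\bv Y\rangle=\E\|\bv E\|^2$. Add the two inequalities of Lemma~\ref{l7}, and use \eqref{slack}, \eqref{b1} and \eqref{r3}. This gives
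\[
\mathsf D(\lambda+\beta)\le\mathsf D(\lambda)+2n\varepsilon-\frac{ne^{-2\delta}}{4v_\lambda}+o(n/P).
\]
Sum over $\lambda=\lambda_0,\lambda_0+\beta,\dots,2\lambda_0-\beta$. By Lemma~\ref{l5}, $\mathsf D(\lambda_0)\le(6+1/\lambda_0)n/P$, and $\mathsf D(2\lambda_0)\ge0$. Hence
\[
P\varepsilon\ge\frac{e^{-2\delta}}{4(1+4\lambda_0)}-\frac{6+1/\lambda_0}{2J}-o(1).
\]
Since $\lambda_0$ can be taken arbitrarily small, and then $J$ arbitrarily large,
\begin{equation}\label{main}
P\varepsilon\ge\tfrac14e^{-2\delta}-o(1).
\end{equation}

We finally bound $\delta$. Let $\mathcal P_k$ collect $W$ and the outputs at both terminals before BC use $k$. Put
\[
\iota_k=I(X_{Rk};Y_{1k},Y_{2k}|\mathcal P_k),\qquad \iota_k'=I(X_{Rk};Y_{1k}|\mathcal P_k).
\]
Since $(\bv Z,\mathcal P_k)$ determines $X_{Rk}$, we have $\sum_k\iota_k=n\delta$. Moreover,
\[
\sum_k\iota_k'\le h(\bv Y_1|W)-h(\bv Z_1)\le\tfrac n2\log(1+xP)-I(W_2;\bv Y_1|W_1)\le\tfrac n2\log x+o(n).
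\]
The average $(Y_{1k}+Y_{2k})/2$ is a sufficient statistic for $X_{Rk}$, with noise variance $(1+r)/2$. Adding independent Gaussian noise of variance $(1-r)/2$ to it gives $Y_{1k}$. By the conditional entropy power inequality,
\[
\iota_k'\ge\tfrac12\log\Big(\frac{1+r}2e^{2\iota_k}+\frac{1-r}2\Big).
\]
The right side is convex in $\iota_k$. Averaging over $k$ gives $e^{2\delta}\le x_r+o(1)$. With \eqref{main}, this proves Theorem~\ref{th2}.

\begin{remark}
For a two-phase code, the error probability of each terminal does not depend on $r$. Such codes therefore obey Theorem~\ref{th2} with $x_r=x$, even when the downlink noises are independent.
\end{remark}

\section{Comparison of the Bounds}\label{s5}
\begin{corollary}
Assume a.1 to a.6, and let $N\ge1$ be a fixed integer. If $r=1$, or if $N=1$ and $r\in[0,1]$, then
\[
C(P,NP)=\tfrac12\log\Big(P+1-\frac1{2N}+o(1)\Big).
\]
\end{corollary}
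Indeed, in these cases $g(N)=1/x_r=1/N$.

For $N\le x\le N+1$, Hoeffding's lemma gives $xg(x)\le\exp\{\frac18\log^2(1+1/N)\}$. The ratio $x_rg(x)$ of the constants in the two theorems is thus below $1.07$ for $r=1$, and below $2$ for every $r\in[0,1]$. For fixed $Q/P\ge1$, the gap to the cut-set bound is therefore of order $1/Q$, with absolute constants.

The table gives the limiting normalized gap $4P[\frac12\log(1+P)-R]$.
\begin{center}
\begin{tabular}{l|ccccc}
$x=Q/P$ & 1 & 1.5 & 2 & 4 & 10\\\hline
Lattice decoding \cite{wilson,nam} & 1 & 1 & 1 & 1 & 1\\
Achieved by Theorem~\ref{th1} & 1 & 0.708 & 0.5 & 0.25 & 0.1\\
Required by Theorem~\ref{th2}, $r=1$ & 1 & 0.667 & 0.5 & 0.25 & 0.1\\
Required by Theorem~\ref{th2}, $r=0$ & 1 & 0.5 & 0.333 & 0.143 & 0.053
\end{tabular}
\end{center}
CF does not appear on this scale, because the gap of \eqref{cf} tends to the positive constant $\frac12\log(1+1/x)$. The entries are limits. The error terms in Theorem~\ref{th1} decay slowly, and we claim no gain at a particular finite SNR.

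\section{Conclusion}\label{s6}
We studied the value of spare downlink capacity in the symmetric Gaussian TWRC at high SNR, with equal time division and interaction allowed. A downlink $N$ times stronger than the uplink lets the relay forward $N$ almost equally likely lattice points, and this divides the loss of lattice decoding by $N$. When the terminals see the same downlink noise, no adaptive code does better at order $1/P$.

Three questions remain open: the exact constant for non-integer $Q/P$, the exact constant for independent noises when $Q/P>1$, and whether a gain of this size is possible with only two phases.

\end{document}
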